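\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{sche}{Scheme}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathbf{i}}

\begin{document}
\title[Single-shot phase retrieval without wavelet frames]
{Single-shot phase retrieval in Sobolev space: a proof without wavelet frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{phase retrieval, holography, admissible reference wave, Sobolev space,
partition of unity}
\subjclass[2020]{Primary 94A12; Secondary 41A25, 42C40}

\begin{abstract}
A single hologram records the intensity of the sum of an unknown signal and a known
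reference wave. Li, Fan and Han proved that finitely many values of this intensity
approximately determine a Sobolev signal on a bounded region, with $L^2$ error
$O(2^{-N\alpha/2})$ at level $N$. Their proof rests on approximation by dual wavelet
frames. In this paper we give an elementary proof. At each point $x$ their
reconstruction is an average of numbers, and one algebraic identity shows that each of
these numbers is close to the signal at $x$. Plane and spherical reference waves are
treated together, and the error bound improves to $O(2^{-N\alpha})$ in the uniform norm.
\end{abstract}
\maketitle

\section{Introduction}
In phase retrieval one observes the moduli of some measurements of a signal and asks for
the signal itself. In the holographic form of the problem, a known reference wave $g$ is
added to the target $f:\R^d\to\mathbb{C}$, and the data are values of
\begin{equation}\label{model}
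I(x)=|f(x)+g(x)|^2 .
\end{equation}
Our subject is the convergence theorem of Li, Fan and Han \cite{LFH} for this model. We
recall its background first.

\subsection{Background on single-shot holography}
Phase-shifting holography \cite{YZ} finds $f(x)$ from several exposures, made with
different phases of $g$. When only one exposure is available, neighbouring points can
take the place of the others, provided that $g$ varies much faster than $f$. In optics
this idea underlies spatial-carrier phase shifting (see e.g.\ \cite{Tahara}) and the
local algorithm of Liebling, Blu and Unser \cite{LBU}. For radiating solutions of the
Helmholtz equation, Novikov and Sivkin \cite{NS1,NS2} give two-point recovery formulas
with plane and spherical references. The scheme of \cite{LFH} uses three points for each
node of a dyadic grid, and it applies to every function of Sobolev smoothness greater
than $d/2$.

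\subsection{The main result}
Let $\Omega\subseteq\R^d$ be a bounded measurable region of interest. At level $N\ge1$
the scheme takes a refinable function $\phi$ and finitely many values of
$I_N=|f+g_N|^2$, and returns a function $S_Nf$. The scheme and the notion of uniform
admissibility are recalled in Section \ref{scheme}. As in \cite[Sections 2.3.1 and
3.1]{LFH}, $\phi$ is always compactly supported and normalized by $\widehat\phi(0)=1$.
Explicit constants for the following result are given in Theorem \ref{explicit}.

\begin{theo}\label{main}
Let $\varsigma>s>d/2$ and $\alpha=\min\{1,\varsigma-s\}$. Let $\phi\in H^s(\R^d)$ be a
nonnegative refinable function with at least one sum rule, and let $\{g_N\}$ be
uniformly admissible plane or spherical reference waves. Then every
$f\in H^\varsigma(\R^d)$ satisfies
\[
\sup_{x\in\Omega}|f(x)-S_Nf(x)|=O(2^{-N\alpha}),
\]
and hence $\|f-S_Nf\|_{L^2(\Omega)}=O(2^{-N\alpha})$.
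\end{theo}

\begin{rem}
This contains \cite[Theorem 1.1]{LFH}, which gives $O(2^{-N\alpha/2})$ in $L^2(\Omega)$
and assumes in addition that the smoothness exponent and the sum rule order of $\phi$
exceed $\varsigma$. The quantitative versions \cite[Theorems 4.4 and 4.7]{LFH} also
follow. They are derived in subsection \ref{compare}, where we also point out a
condition on the index set that is tacit in them.
\end{rem}

\subsection{On the method of proof}
The only earlier proof known to us is that of \cite{LFH}. It compares $S_Nf$ with the
sampling series $\sum_k f(2^{-N}k)\phi(2^N\cdot-k)$, and then compares this series with
$f$. The second comparison uses dual wavelet frames in $(H^s,H^{-s})$ \cite{HS}, the
vanishing moments of the dual wavelets, and an approximation theorem from \cite{LHYH}.

We never form the sampling series. The computed coefficient at a node is compared
directly with $f(x)$, where $x$ is the point at which the error is measured (Lemma
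\ref{three}). Averaging over the nodes then finishes the proof, so no approximation
theorem is needed.

The scheme and the admissibility condition are due to \cite{LFH}. So is the perturbation
argument of Lemma \ref{three} in the case where $x$ is the node itself \cite[Theorems 3.2
and 4.2]{LFH}, and so is the use of a partition of unity to sum coefficient errors. The
averaging step is the classical way to estimate positive spline operators (cf.\
\cite{deBoor}). Our contribution is the observation that, once $x$ is left free, these
elementary steps prove the whole theorem.

\subsection{Outline of the paper}
Section \ref{prelim} proves two textbook facts, so that nothing has to be quoted. Section
\ref{scheme} describes the scheme and proves the three-point estimate. Theorem \ref{main}
is proved in subsection \ref{proof}. The last two subsections are not part of that proof;
they relate it to the precise formulations in \cite{LFH}.

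\section{Preliminary}\label{prelim}
We write $|x|$ for the Euclidean norm, $\|f\|_\infty=\sup_{\R^d}|f|$, and
$\widehat f(\xi)=\int f(x)e^{-\ii x\cdot\xi}dx$.

\subsection{Sobolev space}
The space $H^s(\R^d)$ has the norm given by
\[
\|f\|_{H^s}^2=(2\pi)^{-d}\int_{\R^d}|\widehat f(\xi)|^2(1+|\xi|^2)^s\,d\xi .
\]
For $s>d/2$ the constant $K=\big((2\pi)^{-d}\int(1+|\xi|^2)^{-s}d\xi\big)^{1/2}$ is finite.

\begin{lem}\label{holder}
Let $s>d/2$ and $0\le\alpha\le1$. Every $f\in H^{s+\alpha}(\R^d)$ has a continuous
representative, with which we identify it, and
\[
\|f\|_\infty\le K\|f\|_{H^{s+\alpha}},\qquad
|f(x)-f(y)|\le 2K\|f\|_{H^{s+\alpha}}|x-y|^\alpha .
\]
\end{lem}
\begin{proof}
The Cauchy--Schwarz inequality gives
\[
(2\pi)^{-d}\int|\widehat f(\xi)|(1+|\xi|^2)^{\alpha/2}d\xi\le K\|f\|_{H^{s+\alpha}} .
\]
Now use $f(x)=(2\pi)^{-d}\int\widehat f(\xi)e^{\ii x\cdot\xi}d\xi$ and
$|e^{\ii x\cdot\xi}-e^{\ii y\cdot\xi}|\le2|x-y|^\alpha|\xi|^\alpha$.
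\end{proof}

\subsection{Refinable function}
A function $\phi$ is \emph{refinable} if
$\widehat\phi(2\xi)=\widehat a(\xi)\widehat\phi(\xi)$ for all $\xi$, where $\widehat a$ is
$2\pi\Z^d$-periodic. It has \emph{at least one sum rule} if $\widehat a(\pi n)=0$ for all
$n\in\Z^d\setminus2\Z^d$.

\begin{lem}\label{unity}
Let $\phi$ be continuous, compactly supported and refinable, with $\widehat\phi(0)=1$ and
at least one sum rule. Then $\sum_{k\in\Z^d}\phi(x-k)=1$ for all $x$.
\end{lem}
\begin{proof}
The sum is continuous and periodic, with Fourier coefficients $\widehat\phi(2\pi m)$,
$m\in\Z^d$. If $m\ne0$, write $m=2^jn$ with $n\in\Z^d\setminus2\Z^d$. Then
$\widehat\phi(2\pi m)=\widehat a(2^j\pi n)\cdots\widehat a(\pi n)\widehat\phi(\pi n)=0$.
\end{proof}

\section{The recovery scheme and admissible reference waves}\label{scheme}

\subsection{Recovery from three intensities}
For a reference wave $g$ and a triple $T=(y_0,y_1,y_2)$ of points, put
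\[
u_j=g(y_j)-g(y_0)\quad(j=1,2),\qquad \mu=\Im(\overline{u_1}u_2).
\]

\begin{defi}[cf.\ {\cite[Definition 3.1]{LFH}}]
The wave $g$ is \emph{$\gamma$-admissible} on $T$ if
$0<\max\{|u_1|,|u_2|\}\le\gamma|\mu|$.
\end{defi}

In this case the value recovered from the intensities \eqref{model} on $T$ is
\begin{equation}\label{value}
c_T=\frac{u_2b_1-u_1b_2}{2\ii\mu},\qquad
b_j=I(y_j)-I(y_0)-|g(y_j)|^2+|g(y_0)|^2 .
\end{equation}
This is the formula of \cite[Theorem 3.2]{LFH}, written in complex notation.

\begin{lem}\label{three}
Let $f$ be bounded, and let $g$ be $\gamma$-admissible on $T$ with $|g|\le G$ on $T$.
Then for \emph{every} $x\in\R^d$,
\[
|c_T-f(x)|\le4\gamma(\|f\|_\infty+G)\max_{0\le j\le2}|f(y_j)-f(x)| .
\]
\end{lem}
\begin{proof}
Put $z=f(x)$ and $r_j=|f(y_j)+g(y_j)|^2-|z+g(y_j)|^2$. Factoring the difference of
squares gives $|r_j|\le2(\|f\|_\infty+G)|f(y_j)-z|$. Expanding the second square gives
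$b_j=r_j-r_0+z\overline{u_j}+\overline zu_j$. When this is inserted in \eqref{value},
the terms in $\overline z$ cancel, and $\overline{u_1}u_2-u_1\overline{u_2}=2\ii\mu$
yields
\[
c_T-z=\frac{u_2(r_1-r_0)-u_1(r_2-r_0)}{2\ii\mu}.
\]
By admissibility, $|c_T-z|\le2\gamma\max_j|r_j|$.
\end{proof}

\subsection{The scheme}
The reference waves are either plane waves $g_N(x)=a_Ne^{\ii\mathcal K_N\cdot x}$ or
spherical waves $g_N(x)=a_Ne^{\ii\nu_N|x|}/|x|$, where $a_N>0$. The indices that matter
on $\Omega$ form the finite set
\[
\Lambda_N=\{k\in\Z^d:\ \phi(2^Nx-k)\ne0\ \text{for some}\ x\in\Omega\}.
\]
To the node $y=2^{-N}k$ attach the triple
\[
T_{N,k}=(y,\ y+2^{-N}v,\ y-2^{-N}v),
\]
where $v$ is a fixed coordinate unit vector for plane waves, and $v=y$ for spherical
waves.

\begin{defi}[cf.\ {\cite[Definition 3.2]{LFH}}]
The sequence $\{g_N\}$ is \emph{uniformly admissible}, with constants $\gamma$ and $G$,
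if $g_N$ is defined, $\gamma$-admissible and bounded in modulus by $G$ on $T_{N,k}$ for
all $N\ge1$ and $k\in\Lambda_N$.
\end{defi}

\begin{sche}[cf.\ {\cite[Scheme 3.2]{LFH}}]
For $k\in\Lambda_N$, compute $c_{N,k}$ by \eqref{value} with $g=g_N$, $I=I_N$ and
$T=T_{N,k}$. Then set
\[
S_Nf(x)=\sum_{k\in\Lambda_N}c_{N,k}\,\phi(2^Nx-k).
\]
\end{sche}
Enlarging the index set does not change $S_Nf$ on $\Omega$.

\section{Recovery of functions in Sobolev space}

\subsection{The main result for plane and spherical waves}\label{proof}
Let $\phi$ vanish outside the ball $|x|\le R$, and let $D=\sup_{x\in\Omega}|x|$. Put
$\rho=R+1$ for plane waves and $\rho=2R+D$ for spherical waves.

\begin{theo}\label{explicit}
Under the hypotheses of Theorem \ref{main}, for all $N\ge1$ and $x\in\Omega$,
\begin{equation}\label{bound}
|f(x)-S_Nf(x)|\le
8K\rho^\alpha\gamma\,\|f\|_{H^\varsigma}\big(K\|f\|_{H^\varsigma}+G\big)\,2^{-N\alpha}.
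\end{equation}
\end{theo}
\begin{proof}
Suppose that $\phi(2^Nx-k)\ne0$. Then $|2^{-N}k-x|\le R2^{-N}$, so all three points of
$T_{N,k}$ lie within $\rho2^{-N}$ of $x$. Since $s+\alpha\le\varsigma$, Lemmas
\ref{three} and \ref{holder} bound $|c_{N,k}-f(x)|$ by the right-hand side of
\eqref{bound}. The function $\phi$ is nonnegative, and it is continuous by Lemma
\ref{holder}. By Lemma \ref{unity}, $S_Nf(x)$ is therefore a convex combination of these
numbers $c_{N,k}$, and it obeys the same bound.
\end{proof}

The $L^2(\Omega)$ norm is at most $\operatorname{Vol}(\Omega)^{1/2}$ times the supremum on
$\Omega$, so Theorem \ref{main} is proved.

\begin{rem}
Refinability was used only to obtain the partition of unity. Nonnegativity can be dropped
if \eqref{bound} is multiplied by $\sup_x\sum_k|\phi(x-k)|$.
\end{rem}

\subsection{The two estimates of Li, Fan and Han}\label{compare}
In \cite{LFH} it is assumed that $\operatorname{supp}\phi\subseteq\prod_l[0,M_l]$ and
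$\Omega\cap\Z^d\neq\emptyset$. With $Q=\prod_l[A_l,B_l]$ the smallest box containing
$\Omega\cap\Z^d$, the index set used there is
\[
\Lambda_N'=\Z^d\cap\prod_{l=1}^d[2^NA_l-M_l,\,2^NB_l].
\]
Admissibility is assumed for $k\in\Lambda'_N$, and $0\notin\Lambda_N'$ in the spherical
case. Theorems 4.4 and 4.7 of \cite{LFH} bound the $L^2(\Omega)$ error of the sum over
$\Lambda_N'$ by
\begin{equation}\label{theirs}
C\|f\|_{H^\varsigma}2^{-N(\varsigma-s)/2}
+C'\gamma\|f\|_{H^\varsigma}\big(\|f\|_{H^\varsigma}+G_\Omega\big)2^{-N\alpha},
\end{equation}
where $G_\Omega=\sup_N\sup_\Omega|g_N|$.

These two statements tacitly require $\Omega\subseteq Q$ up to a null set. Indeed, the sum
over $\Lambda'_N$ is supported in boxes that shrink to $Q$, so it cannot otherwise
converge in $L^2(\Omega)$ when $f$ is a Gaussian.

Discarding a null set, let $\Omega\subseteq Q$. Then $\Lambda_N\subseteq\Lambda_N'$, so
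that sum equals $S_Nf$ on $\Omega$. For plane waves we may take $G=G_\Omega$. For
spherical waves all nodes lie in the box $\prod_l[A_l-M_l/2,B_l]$, which is at a distance
$q>0$ from the origin because $0\notin\Lambda_1'$. All sampling points then have norm at
least $q/2$, and $a_N\le DG_\Omega$, so we may take $G=2DG_\Omega/q$. In both cases
\eqref{bound} gives \eqref{theirs}, even with $C=0$.

\subsection{A final remark: regions not contained in the box}
Theorem \ref{main} allows any bounded $\Omega$, with admissibility assumed at the nodes
that are used. Its conclusion can be reached even if $\Omega\not\subseteq Q$ and
admissibility is known only for $k\in\Lambda_N'$. For plane waves nothing changes, since
$|u_j|$, $\mu$ and $|g_N|$ do not depend on $k$.

For spherical waves we move the triples slightly. Fix $p\in\Omega\cap\Z^d$, so that
$2^Np\in\Lambda'_N$ and $p\ne0$, and put $h=2^{-N}|p|$. For a triple of points with norms
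$t$, $t+h$, $t-h$, where $t\ge2h$, expanding $\Im(\overline{u_1}u_2)$ gives
\[
\mu=\frac{a_N^2\big(2\sin(\nu_Nh)-\sin(2\nu_Nh)\big)}{t^2-h^2}.
\]
The triple $T_{N,2^Np}$ is of this form with $t=|p|$. On it
$0<|\mu|\le|u_1||u_2|\le\gamma^2\mu^2$, so $|\mu|\ge\gamma^{-2}$; also $a_N\le G|p|$. For
general $t=\tau|p|\ge2h$ it follows that $|\mu|\ge3/(4\gamma^2\tau^2)$ and that
$|g_N|\le2G/\tau$ on the triple. Thus $g_N$ is $6\gamma^2G\tau$-admissible there, and Lemma
\ref{three} holds with the factor $24\gamma^2G(\tau\|f\|_\infty+2G)$.

For $k\in\Lambda_N$, now take $T_{N,k}$ on a ray from the origin containing $2^{-N}k$,
with $t=|2^{-N}k|+2h$. Then $\tau$ is bounded independently of $N$ and $k$, and the proof
of Theorem \ref{explicit}, with $\rho=R+3|p|$, again gives the uniform error
$O(2^{-N\alpha})$ on $\Omega$.

\end{document}
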